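# LEAST SQUARES ON A MISSPECIFIED COMPACT CONVEX SET: ADMISSIBILITY UP TO DIMENSION FIVE AND A STEIN EFFECT FROM DIMENSION SIX

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Let $X\sim\mathcal N_d(\theta,I)$, let the loss be squared error and let estimators take their values in a compact convex set $K$. When $\theta$ is known to lie in $K$, the maximum likelihood estimator (mle), which projects $X$ onto $K$, can be improved. We ask whether any improvement survives when $\theta$ may lie anywhere in $\mathbb R^d$. For $d\le5$ none does, whatever $K$ is. For each $d\ge6$ there are sets, among them the $\ell_p$ balls with $4<p<\infty$, for which an explicit $K$-valued estimator has smaller risk than the mle at every $\theta\in\mathbb R^d$. For $2<p<\infty$ the mle on an $\ell_p$ ball is admissible in this sense exactly when $d\le 2+3p/(p-1)$. For polytopes and for sets with a smooth support function it is admissible in every dimension. For $K=[-m,m]$ with $m$ fixed, the largest uniform gain on $K$ that is compatible with no loss on $[-M,M]$ is $\exp\{-M^2\log M+O(M^2)\}$ as $M\to\infty$.

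**Key-Words:**

- *admissibility; bounded normal mean; convex least squares; misspecification; robustness; Stein effect.*

**AMS Subject Classification:**

- 62C15, 62F30, 62F35.

## 1. INTRODUCTION

We study the estimation of $\theta$ from $X\sim\mathcal N_d(\theta,I)$, with squared-error loss, by a statistician who restricts the estimate to a compact convex set $K$ but may be wrong in believing that $\theta\in K$. The mle under the restriction is the least squares estimator, that is, the point of $K$ nearest to $X$.

When the belief is right, the mle is inadmissible unless $K$ is a single point. Dominators have been given, for various sets, by Charras (1979), Moors (1981), Casella and Strawderman (1981), Charras and van Eeden (1991) and Marchand and Perron (2001). Dou and van Eeden (2009) compare these for $K=[-m,m]$ and ask how robust the domination is when $m$ is misspecified. Their graphs show that, for small $m$, it persists a little way beyond the interval. This raises a question that makes sense for every $K$. Can a $K$-valued estimator improve on the mle without ever being worse, wherever $\theta$ lies?

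The question also bears on one asked by Chatterjee (2014): has least squares an optimality property that holds for all convex sets? For $\theta\in K$ he proves admissibility up to a universal constant factor, and Chen, Guntuboyina and Zhang (2017) and Kur, Putterman and Rakhlin (2023) simplify and extend his theorem. Aolaritei, Jordan, Pathak and Ulichney (2025) study the maximum risk of the mle on $\ell_p$ balls. For $\theta\notin K$, Bellec (2018) and Fang and Guntuboyina (2017) study the size of its risk, while Marchand and Nicoleris (2018) treat an uncertain constraint by Bayesian methods. These papers do not decide exact admissibility under misspecification, and we know of none that does.

We find that the answer depends on the dimension, and that the change does not occur between two and three as it does in Stein (1956). Up to dimension five, the mle is admissible on $\mathbb R^d$ among $K$-valued estimators, for every compact convex $K$. In every dimension from six on, it is inadmissible for some $\ell_p$ balls. We determine the critical dimension for each $\ell_p$ ball with $2<p<\infty$, and we show that polytopes and sets with a smooth support function have no critical dimension. For the interval we obtain the rate at which the attainable gain disappears as more robustness is demanded.

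The results and the dominating estimator are stated in Section 2. Section 3 compares them with each other and with the correctly specified problem. All proofs of the theorems are in Appendix A.

The admissibility proofs use the method of Blyth (1951), and the domination proofs use the integration by parts of Stein (1981). The idea that admissibility is decided by a flow from infinity is due to Brown (1971). Gauss–Hermite quadrature has been used to approximate Gaussian mixtures by Wu and Verdú (2010), among others.

## 2. THE RESULTS

Throughout, $K\subset\mathbb R^d$ is nonempty, compact and convex, and $|\cdot|$ is the Euclidean norm. As is usual for restricted parameter spaces, an *estimator* is a measurable map $\delta:\mathbb R^d\to K$. Write $T(x)$ for the projection of $x$ onto $K$, so that the mle is $T(X)$, and put
$$n(x)=x-T(x),\qquad h(u)=\max_{a\in K}\langle u,a\rangle .$$
The *gain* of $\delta$ is
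$$\Delta(\theta,\delta)=E_\theta|T(X)-\theta|^2-E_\theta|\delta(X)-\theta|^2 ,\qquad\theta\in\mathbb R^d .$$
We call the mle *globally admissible* if no estimator has $\Delta(\theta,\delta)\ge0$ for all $\theta\in\mathbb R^d$ with strict inequality for some $\theta$. The notion is unchanged if the loss is replaced by the excess loss $|a-\theta|^2-\operatorname{dist}(\theta,K)^2$.

### Arbitrary compact convex sets

**Theorem 2.1.** *If the affine hull of $K$ has dimension at most five, then the mle is globally admissible. For every $d\ge6$ there is a compact convex $K\subset\mathbb R^d$ for which it is not.*

### Polytopes and smooth sets

**Theorem 2.2.** *In every dimension, the mle is globally admissible if*

(i) *$K$ is a polytope, or*

(ii) *$h$ is infinitely differentiable on $\mathbb R^d\setminus\{0\}$.*

Part (i) covers boxes, simplices and $\ell_1$ balls, and part (ii) covers ellipsoids.

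### The $\ell_p$ balls

**Theorem 2.3.** *Let $K=\{a\in\mathbb R^d:\|a\|_p\le m\}$ with $m>0$ and $1<p<\infty$, and put $q=p/(p-1)$.*

(i) *If $q$ is not an even integer and $d>3q+2$, then, for all sufficiently large $\rho_0$, the function $\delta^*$ in (2.3) takes its values in $K$ and $\Delta(\theta,\delta^*)>0$ for every $\theta\in\mathbb R^d$.*

(ii) *If $p>2$, then the mle is globally admissible if and only if $d\le3q+2$.*

Here $h=m\|\cdot\|_q$, which is smooth away from the origin when $q$ is an even integer. So, by Theorems 2.2 and 2.3, the mle on an $\ell_p$ ball is globally admissible in every dimension if and only if $p=1$, $p=\infty$ or $p\in\{2,\frac43,\frac65,\frac87,\dots\}$.

**Corollary 2.1.** *Let $d\ge6$. The sets for which the mle is globally admissible, and those for which it is not, are both dense among the compact convex subsets of $\mathbb R^d$ in the Hausdorff metric.*

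### The dominating estimator

Assume the conditions of Theorem 2.3 (i). Put $\alpha=d-3q-2$, and fix $\eta>0$ and an integer $N$ with
$$\eta\le\min\{1,(q-1)/2\},\qquad(3q+2)\eta<\alpha,\qquad N\eta\ge2q+2 .\tag{2.1}$$
Write $t^{\langle q-1\rangle}=|t|^{q-1}\operatorname{sgn}t$. Fix three smooth functions on $\mathbb R$:

- $\zeta$ is nondecreasing, vanishes on $(-\infty,1]$ and satisfies $0<\zeta\le1$ on $(1,\infty)$.
- $\kappa$ is odd and nondecreasing, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$.
- $\chi$ is odd, is supported in $1\le|t|\le2$ and satisfies
$$\int\chi(t)\,t^j\,dt=0\quad(0\le j\le N),\qquad\int\chi(t)\,t^{\langle q-1\rangle}\,dt=-1 .\tag{2.2}$$

Such a $\chi$ exists because $q-1$ is not an odd integer, so that $t^{q-1}$ is linearly independent of the odd powers of $t$ on $[1,2]$.

Write $x=(z,\rho v)$, where $z\in\mathbb R$, $\rho\ge0$ and $v$ is a unit vector in $\mathbb R^{d-1}$. Let $\Omega$ be a closed cap of positive radius in the unit sphere of $\mathbb R^{d-1}$, contained in the open positive orthant. For $\rho_0\ge1$ let
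$$\mathcal R=\{x:\ |z|\le2,\ \rho>\rho_0,\ v\in\Omega\}.$$
On $\mathcal R$ define
$$b=\rho^{-\eta},\qquad\sigma(\rho)=\rho^{-1-\eta/2}\zeta(\rho/\rho_0),\qquad F(\rho)=\int_{\rho_0}^\rho\sigma(t)\,dt,$$
$$c_v=m\|v\|_q^{1-q},\qquad\lambda=\frac{n_1(x)}{\langle n(x),(0,v)\rangle},$$
$$a_1=\frac{F(\rho)}{c_v}\Big(\frac\rho b\Big)^q\chi\Big(\frac zb\Big),\qquad a_2=\sigma(\rho)\,\kappa\Big(\frac zb\Big)\frac{2-|z|}4,$$
and put $A=\rho^{2-d}(a_1+a_2)$ and $Q=\rho^{1-d-\eta}\sigma(\rho)$. The estimator is
$$\delta^*(x)=\begin{cases}T(x)+A\,(1,-\lambda v)-Q\,(0,v)&\text{if }x\in\mathcal R,\\ T(x)&\text{otherwise.}\end{cases}\tag{2.3}$$
The vector $(1,-\lambda v)$ is tangent to $K$ at $T(x)$. So $\delta^*$ moves the mle back and forth along the boundary, as a rapidly oscillating function of $z$. The small term in $Q$ keeps it inside $K$.

### The bounded normal mean

Let $d=1$ and $K=[-m,m]$. For $M\ge m$ put
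$$g_m(M)=\sup\Big\{\min_{|\theta|\le m}\Delta(\theta,\delta)\ :\ \Delta(\theta,\delta)\ge0\text{ for all }|\theta|\le M\Big\}.$$
This is the largest gain that can be guaranteed when the bound $m$ is right, if nothing is to be lost when the true bound is $M$.

**Theorem 2.4.** *For fixed $m>0$, as $M\to\infty$,*
$$\log g_m(M)=-M^2\log M+O(M^2).$$

## 3. COMPARISONS

**Table 1:** Dimensions in which the mle on an $\ell_p$ ball, $p\ge2$, is globally admissible.

| $p$ | $2$ | $(2,\frac52]$ | $(\frac52,4]$ | $(4,\infty)$ | $\infty$ |
|---|---|---|---|---|---|
| $d$ | all | $d\le7$ | $d\le6$ | $d\le5$ | all |

1. If $\theta$ is restricted to $K$, dimension and shape play no part in inadmissibility. The estimator $T(T(X)-\varepsilon n(X))$ has gain at least
$$2\varepsilon E_\theta\langle T(X)-\theta,n(X)\rangle-\varepsilon^2E_\theta|n(X)|^2 .$$
When $K$ is not a point, the first expectation is positive and continuous on $K$. The gain is then positive on $K$ for small $\varepsilon$.

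2. By Theorem 2.1, every $[-m,m]$-valued dominator of the mle, including those compared by Dou and van Eeden (2009), is strictly worse than the mle at some $\theta\notin[-m,m]$. By Theorem 2.4, domination can be extended to any bounded interval, but the guaranteed gain then falls faster than any Gaussian tail.

3. The number five can be understood by counting powers in Blyth's method. For the unrestricted estimator $X$, a prior of height one and width $\tau$ gives an excess Bayes risk of order $\tau^{d-2}$. With a compact $K$, the average derivative of $T$ at distance $\tau$ is of order $\tau^{-1}$, which removes one power. Moreover, $T$ ignores shrinkage along $n(x)$, and the direction of shrinkage differs from that of $-n(x)$ by an angle of order $\tau^{-1}$. This removes two more powers and leaves $\tau^{d-5}$.

4. The improvement in Theorem 2.3 is of a different kind from the shrinkage used on cones, as in Sengupta and Sen (1991). Gaussian averaging almost cancels the oscillating displacement $A$. It does not cancel $A\lambda$, because $\lambda$ contains the nonpolynomial term $z^{\langle q-1\rangle}$. What remains acts as an inward flow from infinity.

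5. The requirement that estimators take values in $K$ is essential. Unless $K$ is a point, $T$ is not analytic. It is therefore inadmissible on $\mathbb R^d$ among $\mathbb R^d$-valued estimators, because admissible estimators in that problem are generalized Bayes (Brown, 1971).

6. The gain of $\delta^*$ is very small, and we do not propose it for practical use. For $1<p<2$ with $q$ not an even integer, we do not determine the critical dimension, since Theorem 2.3 gives only a sufficient condition for inadmissibility.

## APPENDIX

## A. PROOFS OF THE RESULTS IN SECTION 2

The standard normal density, in any dimension, is denoted by $\phi$. The letters $c$ and $C$ denote positive constants that may depend on $K$ and on other fixed choices.

### A.1. Lemmas on the Bayes risk

Let $\psi(x)=\max_{a\in K}\{\langle x,a\rangle-|a|^2/2\}=|x|^2/2-|n(x)|^2/2$. This function is convex with gradient $T$, and both $T$ and $n$ are 1-Lipschitz. Put
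$$\begin{aligned}B(x,e)&=\psi(x+e)-\psi(x)-\langle T(x),e\rangle\\&=\max_{a\in K}\Big\{\langle e+n(x),a-T(x)\rangle-\tfrac12|a-T(x)|^2\Big\}\\&=\int_0^1\langle T(x+te)-T(x),e\rangle\,dt,\end{aligned}\tag{A.1}$$
and $B^*(x,t)=\max_{|e|\le t}B(x,e)$. The function $B(x,\cdot)$ is convex, and $0\le B(x,e)\le|e|^2/2$.

**Lemma A.1.** *For a finite measure $\pi$ with a finite first moment, let $f=\pi*\phi$, $s=\nabla f/f$ and $r(\pi)=2\int B(x,s(x))f(x)\,dx$.*

(i) *Every estimator satisfies $\int\Delta(\theta,\delta)\,\pi(d\theta)\le r(\pi)$.*

(ii) *Suppose that $r(\pi_j)\to0$ for a sequence of such measures, and that on each compact set their densities are eventually bounded below by a positive constant. Then the mle is globally admissible.*

**Proof:** The posterior mean is $x+s(x)$. So the integral in (i) equals
$$\int\{2\langle s+n,\delta-T\rangle-|\delta-T|^2\}f\,dx,$$
and (A.1) gives (i). For (ii), suppose that $\Delta(\cdot,\delta)\ge0$. By (i) its integral over every ball is zero. Since it is continuous, it vanishes identically. □

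**Lemma A.2.**

(i) *If $0\le\beta\le1/2$, then $B(x,e-\beta n(x))\le\frac12B(x,2e)$.*

(ii) *Let $l=t\sqrt d$ and $D_i(x)=\psi(x+le_i)+\psi(x-le_i)-2\psi(x)$. Then $B^*(x,t)\le\sum_iD_i(x)$. The integral of $D_i$ over a segment parallel to $e_i$ is at most $l^2$ times the increase of $T_i$ along that segment, lengthened by $l$ at both ends.*

(iii) *$\int_{|x|\le R}B^*(x,t)\,dx\le Ct^2R^{d-1}$ for all $t,R>0$.*

**Proof:** Part (i) follows from the second line of (A.1), since $\langle n(x),a-T(x)\rangle\le0$ for $a\in K$.

The ball of radius $t$ lies in the convex hull of the points $\pm le_i$, and $D_i(x)=B(x,le_i)+B(x,-le_i)$. This gives the first statement of (ii). The second follows from
$$D_i(x)=\int_{-l}^l(l-|u|)\,\partial_iT_i(x+ue_i)\,du,\qquad\partial_iT_i\ge0 .$$
The increase of $T_i$ along a line is at most $\operatorname{diam}K$, which gives (iii). □

The next lemma reduces admissibility to the local approximation of $T$ by polynomials.

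**Lemma A.3.** *Suppose that there are an integer $k\ge2$ and a bounded measurable function $\omega\ge0$ with the following properties.*

(a) *For every $x$ there is a polynomial $P_x$ of degree at most $k$ such that*
$$|T(x+u)-\nabla P_x(u)|\le\omega(x)(1+|u|)^k\qquad\text{for all }u\in\mathbb R^d .$$

(b) *For all sufficiently large $R$ and all $0<t\le1$,*
$$\int_{R\le|x|\le2R}B^*(x,t\omega(x))\,dx\le Ct^2R^4\log R .$$

*Then there is a sequence of priors as in Lemma A.1 (ii).*

**Proof:** *The priors.* For $0<\varepsilon,\eta\le1$, $\tau\ge1$ and $w\ge3$, let
$$G(w)=(\log w)^{-\varepsilon}w^{-\eta}(1+w/\tau)^{-d-1},\qquad\gamma(w)=-\frac{G'(w)}{G(w)}=\frac\varepsilon{w\log w}+\frac\eta w+\frac{d+1}{\tau+w}.$$
Constants in this proof do not depend on $\varepsilon,\eta,\tau$. We have $\gamma\le C/w$ and $|\gamma^{(j)}|\le C_j\gamma w^{-j}$, and hence
$$|G^{(j+1)}(w)|\le C_j\gamma(w)G(w)w^{-j}.\tag{A.2}$$
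Also, $G(w')/G(w)$ and $\gamma(w')/\gamma(w)$ are at most $\max(w'/w,w/w')^C$.

Convolution with $\phi$ is a bijection of the space of polynomials of degree at most $k(d+1)$. Every linear functional on this space is a finite combination of point evaluations. So there is a finite sum $S(u)=\sum_ic_i\phi(u-u_i)$ such that
$$\int S(u)P(u)\,du=P(0)\qquad\text{whenever }\deg P\le k(d+1).\tag{A.3}$$
In particular $\sum_ic_i=1$. With a constant $w_0\ge3$, put
$$W(x)=w_0+\tfrac12|n(x)|^2,\qquad\pi(\theta)=\sum_ic_i\,G(W(\theta+u_i)).$$
Then $\nabla W=n$ and $f(x)=\int S(u)G(W(x+u))\,du$.

The function $\log G(W)$ has Lipschitz constant at most $C/\sqrt{w_0}$. We can therefore fix $w_0$ so large that $\gamma(W)\le1/4$ and that both $\pi$ and $f$ lie between $\frac12G(W)$ and $2G(W)$. In particular, $\pi$ is a positive integrable density with a finite first moment.

*The posterior mean.* Fix $x$ and abbreviate $W=W(x)$, $G=G(W)$, $\gamma=\gamma(W)$ and $\omega=\omega(x)$. Put
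$$D(u)=W(x+u)-W,\qquad P(u)=\langle x,u\rangle+\tfrac12|u|^2-P_x(u)+P_x(0).$$
By (a), $|D-P|$ and $|\nabla D-\nabla P|$ are at most $\omega(1+|u|)^{k+1}$. Each of $|D|$, $|P|$, $|\nabla D|$ and $|\nabla P|$ is at most $C\sqrt W(1+|u|)^C$. Since $\sqrt{W(\cdot)}$ is 1-Lipschitz, $W(x+u)/W$ lies between $(1+|u|)^{-2}$ and $(1+|u|)^2$.

Expand $G'$ to order $d$ at $W$, and then replace $D$ by $P$. By (A.2),
$$G'(W+D)\nabla D=\sum_{j=0}^d\frac{G^{(j+1)}(W)}{j!}P^j\nabla P+O\big(\gamma G\,(\omega+W^{-d/2})(1+|u|)^C\big).$$
Integrate against $S$ and use (A.3). As $P(0)=0$ and $\nabla P(0)=n(x)+O(\omega)$, we get
$$\nabla f(x)=-\gamma G\,n(x)+O\big(\gamma G(\omega+W^{-d/2})\big).$$
So $s(x)=e-\beta n(x)$ with $0\le\beta\le1/2$ and $|e|\le C\gamma(\omega+W^{-d/2})$. Lemma A.2 (i) and the convexity of $B(x,\cdot)$ give
$$B(x,s(x))\le B^*(x,C\gamma\omega)+B^*(x,C\gamma W^{-d/2}).\tag{A.4}$$

*The Bayes risk.* Fix a large $j_0$. On the shell $2^j\le|x|\le2^{j+1}$, $j\ge j_0$, the function $W$ is comparable with $4^j$. By (A.4), (b) and Lemma A.2 (iii), this shell contributes at most $Cj\,G(4^j)\{4^j\gamma(4^j)\}^2$ to $r(\pi)$. The ball $|x|\le2^{j_0}$ contributes at most $C(\varepsilon+\eta+1/\tau)^2$. Therefore
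$$r(\pi)\le C\Big\{(\varepsilon+\eta+\tau^{-1})^2+\varepsilon^2\sum_{j\ge1}j^{-1-\varepsilon}+\eta^2\sum_{j\ge1}j^{1-\varepsilon}4^{-\eta j}+\sum_{j\ge1}j4^{-\eta j}\min(1,4^j/\tau)^2\Big\}.$$
The last term tends to zero as $\tau\to\infty$, the third is $O(\eta^\varepsilon)$ and the second is $O(\varepsilon)$. Choose first $\varepsilon$, then $\eta$ and then $1/\tau$ small. This gives a sequence along which $r(\pi)\to0$ and $G(W)\to1$ uniformly on compact sets. □

### A.2. Proofs of admissibility

**Proof of Theorem 2.1:** Let $d\le5$. In Lemma A.3 take $P_x(u)=\langle T(x),u\rangle$ and $\omega=\operatorname{diam}K$. Condition (b) follows from Lemma A.2 (iii), since $d-1\le4$.

If $K$ has dimension $d'\le5$ and $d>d'$, choose coordinates so that $K\subset\mathbb R^{d'}\times\{0\}$. Multiply the priors just obtained on $\mathbb R^{d'}$ by a standard normal density in the remaining coordinates. This leaves $r(\pi)$ unchanged, because $B(x,e)$ depends only on the first $d'$ coordinates of $x$ and $e$.

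The second statement is Theorem 2.3 (i) with $p=5$, for which $3q+2=23/4$. That result is proved in Section A.3. □

The following lemma is needed for polytopes. In it, $\Pi_L$ is the orthogonal projection onto $L$.

**Lemma A.4.** *Let $\mathcal L$ be a finite family of linear subspaces that is closed under intersection. There are $r_0>0$ and a Lipschitz function $H$, with $H(x)-|x|$ bounded, such that $H(x)=H(\Pi_Lx)$ whenever $L\in\mathcal L$ and $\operatorname{dist}(x,L)\le r_0$.*

**Proof:** Start from $H(x)=|x|$ and treat the subspaces in order of nondecreasing dimension. Suppose that $H$ has the required property, with radius $r_0$, for those preceding $L$. For a small $\varepsilon\le r_0$ put
$$J(x)=\Pi_Lx+\min\big\{1,(\operatorname{dist}(x,L)/\varepsilon-1)_+\big\}(x-\Pi_Lx).$$
This map is Lipschitz and moves points by at most $2\varepsilon$. It equals $\Pi_L$ within distance $\varepsilon$ of $L$, so $H\circ J$ has the property for $L$ with radius $\varepsilon$.

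It remains to check that $H\circ J=H$ within distance $\varepsilon$ of each earlier subspace $L'$. If $x$ is such a point and $J(x)\ne x$, then $\operatorname{dist}(x,L)\le2\varepsilon$. Both $x$ and $J(x)$ are then within $C\varepsilon\le r_0$ of $L\cap L'$, which precedes $L$. They have the same projection onto $L\cap L'$, because $J(x)-x\perp L$. So $H(J(x))=H(x)$. □

**Proof of Theorem 2.2:**

(i) Apply Lemma A.4 to all intersections of the hyperplanes $e^\perp$, where $e$ runs over the unit edge directions of $K$. Let $\pi(\theta)=\exp\{-H(\theta/\tau)\}$ with $\tau$ large. Then $\int\pi\le C\tau^d$, and $\pi$ tends to a positive constant uniformly on compact sets.

The function $\log\pi$ has Lipschitz constant at most $C/\tau\le1$, and $s(x)$ is the posterior mean of $\nabla\log\pi$. So $|s|\le1$, and the posterior density is at most $Ce^{|\theta-x|}\phi(\theta-x)$. For an edge direction $e$ we have $\partial_e\pi(\theta)=0$ when $|\langle\theta,e\rangle|<r_0\tau$. With $C_1=1+\max_{a\in K}|a|$, it follows that
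$$|\langle s(x),e\rangle|\le C\exp(-c\tau^2)\qquad\text{if }|\langle x,e\rangle|\le C_1 .\tag{A.5}$$

Fix $x$ and put $s=s(x)$. Apart from finitely many points, $[0,1]$ is a finite union of intervals on each of which $t\mapsto T(x+ts)$ is affine and stays in the relative interior of one face of $K$. On such an interval $n(x+ts)$ is orthogonal to the face. So (A.5) applies to all edge directions of that face, and these span its direction space.

The derivative of $T(x+ts)$ lies in this space and has norm at most one. Its inner product with $s$ is therefore at most $C\exp(-c\tau^2)$. By (A.1), $r(\pi)\le C\tau^d\exp(-c\tau^2)\to0$.

(ii) For $x\notin K$ we have $T(x)=\nabla h(n(x))$. Writing $x=R\hat x$ and $n=R\hat n$ gives
$$\hat x=\hat n+R^{-1}\nabla h(\hat n).$$
By the implicit function theorem, $\hat n$ is a smooth function of $(\hat x,1/R)$ near $\{|\hat x|=1\}\times\{0\}$. Hence the derivatives of $T$ of order $j$ are $O(|x|^{-j})$ as $|x|\to\infty$.

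For large $|x|$, let $P_x$ be the Taylor polynomial of $\psi$ at $x$ of degree $k=d+1$. Then
$$|T(x+u)-\nabla P_x(u)|\le C(|u|/|x|)^k .$$
This follows from Taylor's theorem if $|u|\le|x|/2$, and from bounding the two terms separately otherwise. For the remaining $x$, take $P_x(u)=\langle T(x),u\rangle$. So (a) of Lemma A.3 holds with $\omega(x)=C(1+|x|)^{-k}$, and (b) follows from Lemma A.2 (iii). □

**Proof of Theorem 2.3 (ii):** In view of part (i), we must prove admissibility when $1<q<2$ and $d\le3q+2$. Note that then $d\le7$.

Let $R\le|x|\le2R$ with $R$ large, and put $z=\min_i|x_i|$. Outside $K$ we have $T=\nabla h\circ n$, where
$$\partial_ih(n)=m\,n_i^{\langle q-1\rangle}\|n\|_q^{1-q},\qquad0\le\nabla^2h(n)\le m(q-1)\|n\|_q^{1-q}\operatorname{diag}(|n_i|^{q-2}).\tag{A.6}$$
Since $n$ is 1-Lipschitz and $|n_i-x_i|\le m$, these formulas give
$$|T(x+u)-T(x)|\le CR^{1-q}|u|^{q-1}\qquad\text{for all }u,\tag{A.7}$$
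$$|T(x+u)-T(x)|\le CR^{1-q}z^{q-2}|u|\qquad\text{if }z\ge4m\text{ and }|u|\le z/2 .\tag{A.8}$$
When the conditions of (A.8) fail, $1+z\le C(1+|u|)$. So (a) of Lemma A.3 holds with $k=2$, $P_x(u)=\langle T(x),u\rangle$ and
$$\omega(x)=C(1+|x|)^{1-q}(1+z)^{q-2}.$$

To verify (b), fix $z_0\ge\max\{1,4m,2\sup\omega\}$. By (A.1) and (A.8), the part of the shell where $z\ge z_0$ contributes at most
$$Ct^2R^{3-3q}R^{d-1}\int_1^{2R}z^{3q-6}\,dz .$$

On the part where $|x_1|\le z_0$, apply Lemma A.2 (ii) with $l=CtR^{1-q}$. By (A.7), the integral of $D_1$ is at most $Cl^2R^{1-q}R^{d-1}$. For $i\ne1$, the integral of $D_i$ is at most $Cl^2R^{d-2}$, which is of smaller order. The parts where another coordinate is at most $z_0$ in absolute value are treated in the same way.

The integral in (b) is thus at most
$$Ct^2R^{d+2-3q}\Big(1+\int_1^{2R}z^{3q-6}\,dz\Big).$$
If $q\le5/3$, this is $O(t^2R^4\log R)$, because $d\le3q+2$. If $q>5/3$, it is $O(t^2R^{d-3})=O(t^2R^4)$, because $d\le7$. □

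### A.3. Proofs for the dominating estimator $\delta^*$

We use the notation of (2.1)–(2.3). Constants do not depend on $\rho_0$, $\theta$ or $x\in\mathcal R$, and $\partial_\rho$ is taken with $z$ and $v$ fixed. The definition of $\sigma$ gives
$$\sigma\le1,\qquad\sigma'\ge-2\sigma/\rho,\qquad F\le C,\qquad F\le C\sigma\rho^{1+\eta/2}.\tag{A.9}$$
Note also that $A=0$ when $|z|\le b$.

**Lemma A.5.** *If $\rho_0$ is large, $x\in\mathcal R$ and $|z|\ge b$, then*
$$\lambda=z\,\ell(\rho,v)-c_v\rho^{-q}z^{\langle q-1\rangle}(1+E),$$
*where $|\ell|+\rho|\partial_\rho\ell|\le C/\rho$ and $|E|+\rho|\partial_\rho E|\le Cb$. Moreover, $\lambda$ has the sign of $z$, $|\lambda|+\rho|\partial_\rho\lambda|\le C/\rho$, and $|T_1(x)|$ is comparable with $(|z|/\rho)^{q-1}$.*

**Proof:** By symmetry we may take $z>0$. The vector $n(x)$ is characterized by $x=n+\nabla h(n)$. The formula for $\nabla h$ in (A.6) holds for every $q>1$. Write $n=(z\nu,\rho y)$ and
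$$\xi_1=z^{q-2}\rho^{1-q},\qquad\xi_2=(z/\rho)^q,\qquad\xi_3=1/\rho .$$
By (2.1), each $\xi_i$ is $O(b)$. With $L=(\xi_2\nu^q+\|y\|_q^q)^{1/q}$, the equation for $n$ reads
$$1=\nu+m\xi_1(\nu/L)^{q-1},\qquad v_i=y_i+m\xi_3(y_i/L)^{q-1}.$$
At $\xi=0$ the solution is $(\nu,y)=(1,v)$, and the Jacobian with respect to $(\nu,y)$ is the identity. So $(\nu,y)$ is a smooth function of $(\xi,v)$ near $\{0\}\times\Omega$. The statement about $T_1$ follows.

We also get $\lambda=(z/\rho)\Lambda(\xi,v)$, where $\Lambda=\nu/\langle y,v\rangle$ is smooth, $\Lambda(0,v)=1$ and $\partial_{\xi_1}\Lambda(0,v)=-c_v$. By Taylor's formula there are smooth functions $E_i(\xi,v)$ with
$$\Lambda(\xi,v)=\Lambda(0,0,\xi_3,v)-c_v\xi_1+\xi_1^2E_1+\xi_1\xi_3E_2+\xi_2E_3 .$$
Since $\xi_2=z^2\xi_1\xi_3$, the expansion of $\lambda$ holds with
$$\ell=\Lambda(0,0,\xi_3,v)/\rho,\qquad E=-(\xi_1E_1+\xi_3E_2+z^2\xi_3E_3)/c_v .$$
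The derivative bounds follow because $\rho\,\partial_\rho\xi_i$ is a constant multiple of $\xi_i$. □

**Lemma A.6.** *If $\rho_0$ is large, then $\delta^*(x)\in K$ and $|\delta^*(x)-T(x)|^2\le C\rho Q$ for all $x\in\mathcal R$.*

**Proof:** By (A.9), using $F^2\le CF$ for the second bound,
$$|A|\le C\rho^{-2q-\alpha+q\eta},\qquad A^2\le CQ\rho^{2-q-\alpha+(2q+2)\eta}.\tag{A.10}$$
Together with (2.1), this gives the stated inequality.

Let $\Phi(a)=\sum_i|a_i|^p$. Its gradient at $T(x)$ is a positive multiple of $n(x)$, and so is orthogonal to $(1,-\lambda v)$. The coordinates $T_2,\dots,T_d$ are bounded below by a positive constant on $\mathcal R$. Hence $\langle\nabla\Phi(T),(0,v)\rangle\ge c$.

Where $A\ne0$, Lemma A.5 gives $|T_1|\ge c\rho^{-2(q-1)}$, so that $|A|\le|T_1|/2$ by (A.10). Since $(q-1)(p-2)=2-q$, it also gives
$$|T_1|^{p-2}\le C(|z|/\rho)^{2-q}\le C\rho^{q-2+q\eta}.$$
Taylor's theorem, applied to each coordinate, now yields
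$$\begin{aligned}\Phi(\delta^*)-\Phi(T)&\le-cQ+C\big(\rho^{q-2+q\eta}A^2+\lambda^2A^2+Q^2\big)\\&\le Q\big(-c+C\rho^{-\alpha+(3q+2)\eta}+CQ\big).\end{aligned}$$
By (2.1) this is negative for large $\rho_0$. □

The next lemma is the main step. It holds separately for each $\rho$ and $v$, and uniformly in $\theta_1$.

**Lemma A.7.** *Let $\theta_1\in\mathbb R$, $g(z)=\phi(z-\theta_1)$, $\Gamma=\frac14\int_{-2}^2g$ and $a=a_1+a_2$. If $\rho_0$ is large, $\rho>\rho_0$ and $v\in\Omega$, then*
$$\int_{-2}^2\{\partial_za-\partial_\rho(a\lambda)\}\,g\,dz\le-\sigma\Gamma\,(1-C\rho^{-\eta/2}).$$

**Proof:** We have $\Gamma\ge c\phi(\theta_1)e^{|\theta_1|}$. For $|z|\le1/2$, therefore,
$$|g^{(j)}(z)|\le C_j(1+|\theta_1|)^je^{|\theta_1|/2}\phi(\theta_1)\le C_j'\Gamma .\tag{A.11}$$
Assume that $2b\le1/2$. Using Lemma A.5, we split the integral into four parts.

(i) *The terms $\partial_za_1-\partial_\rho(a_1z\ell)$.* Their integral against $g$ is
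$$-\int a_1g'\,dz-\int\partial_\rho(a_1\ell)\,zg\,dz .$$
As functions of $t=z/b$, both $a_1$ and $\partial_\rho(a_1\ell)$ are linear combinations of $\chi(t)$ and $t\chi'(t)$. By (A.9), the coefficients are $O(\sigma\rho^{2q+2})$. The moments of $\chi$ and $t\chi'$ vanish up to order $N$. Expanding $g'$ and $zg$ at zero, and using (A.11) and (2.1), we find that this part is
$$O(\sigma\rho^{2q+2}b^{N+2}\Gamma)=O(\sigma b\Gamma).$$

(ii) *The remaining term in $a_1$.* Put $\chi_1(t)=\chi(t)t^{\langle q-1\rangle}$ and $\chi_2(t)=(t\chi_1(t))'$. Then $\int\chi_1=-1$ and $\int\chi_2=0$. The term is
$$\partial_\rho\Big\{\frac Fb\chi_1\Big(\frac zb\Big)(1+E)\Big\}=\frac{1+E}b\Big\{\sigma\chi_1\Big(\frac zb\Big)+\frac{\eta F}\rho\chi_2\Big(\frac zb\Big)\Big\}+\frac Fb\chi_1\Big(\frac zb\Big)\partial_\rho E .$$
On its support, $g=g(0)+O(b\Gamma)$. By Lemma A.5 and (A.9), its integral against $g$ is
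$$-\sigma g(0)+O\big((\sigma+F/\rho)b\Gamma\big)=-\sigma g(0)+O(\sigma\rho^{-\eta/2}\Gamma).$$

(iii) *The term $\partial_za_2$.* Its integral against $g$ is $-\int a_2g'\,dz$. Replacing $\kappa(z/b)$ by $\operatorname{sgn}z$ changes this by $O(\sigma b\Gamma)$. Since
$$-\int_{-2}^2\frac{2-|z|}4\,\operatorname{sgn}(z)\,g'(z)\,dz=g(0)-\Gamma,$$
this part is $\sigma g(0)-\sigma\Gamma+O(\sigma b\Gamma)$.

(iv) *The term $-\partial_\rho(a_2\lambda)$.* Write $a_2\lambda=\sigma\mu$. By Lemma A.5, $0\le\mu\le C/\rho$ and $|\partial_\rho\mu|\le C/\rho^2$. So (A.9) gives
$$-\sigma'\mu-\sigma\partial_\rho\mu\le C\sigma/\rho^2,$$
and this part is at most $C\sigma\Gamma/\rho^2$.

When the four parts are added, the terms in $g(0)$ cancel, and the lemma follows. □

**Proof of Theorem 2.3 (i):** By Lemma A.6, $\delta^*$ takes its values in $K$. With $Y=\delta^*-T$,
$$-\Delta(\theta,\delta^*)=E_\theta\big\{|Y|^2-2\langle Y,n\rangle+2\langle Y,X-\theta\rangle\big\}.$$
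On $\mathcal R$ we have $-\langle Y,n\rangle=Q\langle n,(0,v)\rangle\le C\rho Q$. By Lemma A.6, therefore,
$$\rho^{d-2}\{|Y|^2-2\langle Y,n\rangle\}\le C\sigma\rho^{-\eta}.$$

Write $\theta=(\theta_1,\theta')$ and $dx=\rho^{d-2}\,dz\,d\rho\,dv$. Integration by parts in $z$ and in $\rho$ gives
$$E_\theta\langle Y,X-\theta\rangle=\int_\Omega\int_{\rho_0}^\infty\phi(\rho v-\theta')\int_{-2}^2\big\{\partial_za-\partial_\rho(a\lambda)-\partial_\rho(\sigma\rho^{-1-\eta})\big\}g\,dz\,d\rho\,dv .$$
There are no boundary terms, because $a$ vanishes at $z=\pm2$, while $a$ and $\sigma$ vanish at $\rho=\rho_0$ and grow at most polynomially. No derivative in $v$ occurs, because $Y$ lies in the span of $(1,0)$ and $(0,v)$.

By (A.9), $-\partial_\rho(\sigma\rho^{-1-\eta})\le C\sigma\rho^{-2}$. Lemma A.7 now gives
$$\Delta(\theta,\delta^*)\ge2\Gamma\int_\Omega\int_{\rho_0}^\infty\phi(\rho v-\theta')\,\sigma(\rho)\,(1-C\rho^{-\eta/2})\,d\rho\,dv .$$
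The constant $C$ depends on neither $\theta$ nor $\rho_0$. So, for all large $\rho_0$, the right-hand side is positive for every $\theta$. □

**Proof of Corollary 2.1:** Polytopes are dense, and Theorem 2.2 applies to them. It remains to approximate a polytope $P$ by sets for which the mle is not globally admissible.

Put the origin at a vertex of $P$. The normal cone at this vertex has nonempty interior. Choose orthonormal coordinates and a small cap $\Omega$ so that $\{0\}\times\Omega$ lies in that interior. Let $K_0$ be an $\ell_5$ ball of small radius, with projection $T$.

For large $\rho_0$ and $x\in\mathcal R$, the vector $x-T(x)$ lies in the normal cone. So on $\mathcal R$, $T$ is also the projection onto $P+K_0$. Replace that projection, on $\mathcal R$ only, by $\delta^*$, whose values lie in $K_0\subset P+K_0$. The gain is the one just computed. □

### A.4. Proof of Theorem 2.4

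Let $H_l$ be the Hermite polynomials, defined by
$$\phi(x-\theta)/\phi(\theta)=\sum_{l\ge0}H_l(\theta)x^l/l!,$$
and let $Z$ be standard normal.

We use the following facts about the $k$-point Gauss–Hermite rule (Szegő, 1975). Its nodes $\theta_j$ are the zeros of $H_k$, and its weights are $w_j=(k-1)!/\{kH_{k-1}(\theta_j)^2\}$. It satisfies $\sum_jw_jP(\theta_j)=EP(Z)$ when $\deg P\le2k-1$.

The nodes are also the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. So the largest node $\xi$ is at most $2\sqrt k$. The last principal block of order $l$ shows that $\xi\ge2\sqrt{k-l}\cos\{\pi/(l+1)\}$. Taking $l=\lceil\sqrt k\rceil$ gives $\xi\ge2\sqrt k-C$.

*Upper bound.* Let $k$ be the largest odd integer not exceeding $M^2/4$. All nodes then lie in $[-M,M]$. Zero is a node, and its weight is at least $1/k$ because $H_{k-1}(0)^2\le(k-1)!$.

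Take the prior with mass $w_j/\phi(\theta_j)$ at $\theta_j$. Its total mass is at most $1/\phi(M)$, and
$$f(x)=e^{-x^2/2}\sum_jw_je^{\theta_jx}=1+e^{-x^2/2}\sum_{l\ge2k}\Big(\sum_jw_j\theta_j^l-EZ^l\Big)\frac{x^l}{l!}.$$
The coefficient in parentheses is at most $(C\sqrt l)^l$ in absolute value. Hence $|s|\le\varepsilon_k$ on $[-m,m]$, where $\varepsilon_k=\exp\{-k\log k+O(k)\}$.

The posterior mean $x+s(x)$ is nondecreasing. So it is at least $m-\varepsilon_k$ for $x\ge m$, and at most $-m+\varepsilon_k$ for $x\le-m$. By (A.1), $B(x,s(x))\le\varepsilon_k^2/2$ for all $x$. If $\Delta(\cdot,\delta)\ge0$ on $[-M,M]$, Lemma A.1 (i) now gives
$$\Delta(0,\delta)\le k\,e^{M^2/2}\varepsilon_k^2=\exp\{-M^2\log M+O(M^2)\}.$$

*Lower bound.* Choose $k=M^2/4+O(M)$ with $\xi\ge M+1$. Let $P_0$ be a multiple of the polynomial $H_k(\theta)/(\theta^2-\xi^2)$ with $EP_0(Z)^2=1$, and put
$$P(\theta)=1+(\xi^2-1-\theta^2)P_0(\theta)^2 .$$
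Then $P\ge1$ on $[-M,M]$. The polynomial $(\xi^2-\theta^2)P_0^2$ has degree $2k-2$ and vanishes at every node, so $EP(Z)=0$.

Gaussian hypercontractivity (Janson, 1997, Chapter 5) gives $\{EP_0(Z)^8\}^{1/8}\le7^{k/2}$, and hence $EP(Z)^2\le C^k$. The numbers $\mu_l=E\{P(Z)H_l(Z)\}$ therefore satisfy
$$\mu_0=0,\qquad\mu_l=0\ \text{ for }l>2k,\qquad|\mu_l|\le C^k\sqrt{(2k)!}\,.$$

Let $u$ vanish outside $[-m,m]$ and equal, on that interval, the polynomial of degree at most $4k$ with $\int u(x)x^l\,dx=\mu_l$ for $0\le l\le4k$. The orthonormal Legendre polynomials on $[-m,m]$ of degree at most $4k$ have coefficients bounded by $C^k$. Expanding $u$ in them gives $|u|\le U$, where $U=\exp\{k\log k+O(k)\}$.

For $|\theta|\le M$ and $l>4k$ we have $|H_l(\theta)|=|E(\theta+iZ)^l|\le(C\sqrt l)^l$. Consequently, for $|\theta|\le M$,
$$\Big|\frac{E_\theta u(X)}{\phi(\theta)}-P(\theta)\Big|\le U\sum_{l>4k}C^ll^{-l/2}\le\exp\{-k\log k+O(k)\}.$$
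For large $M$ it follows that $E_\theta u(X)\ge\phi(M)/2$ on $[-M,M]$.

Let $V(x)=\int_{-\infty}^xu$. This function vanishes outside $(-m,m)$ because $\mu_0=0$. Put
$$\delta=T-\varepsilon V,\qquad\varepsilon=\frac{\phi(M)}{8m^2U^2}.$$
For large $M$ we have $\varepsilon U\le1$, so $\delta$ is nondecreasing and takes its values in $[-m,m]$. By Stein's identity, for all $|\theta|\le M$,
$$\Delta(\theta,\delta)=E_\theta\{2\varepsilon u(X)-\varepsilon^2V(X)^2\}\ge\frac{\phi(M)^2}{16m^2U^2}=\exp\{-M^2\log M+O(M^2)\}.\qquad\square$$
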